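# The partial inverse minimum cut problem with $L_1$-norm has approximation threshold 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a capacitated digraph with $m$ arcs, the partial inverse minimum cut problem asks for the smallest change of the capacities after which some minimum cut contains a prescribed set of arcs. Gassner proved that the problem is strongly NP-hard for the unweighted $L_1$-norm. We determine its approximation threshold for this norm. The ratio $2-1/m$ can be achieved in polynomial time. Unless P = NP, the ratio $2-\varepsilon$ cannot be achieved for any fixed $\varepsilon>0$, nor can the ratio $2-m^{-1/(\log\log m)^{C}}$ for a suitable constant $C$. The lower bound holds for acyclic digraphs with unit capacities and one prescribed arc. For the unweighted $L_p$-norm with $1<p\le\infty$, we achieve the ratio $2m^{1-1/p}$ and show that its exponent is best possible unless P = NP.

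## 1 Introduction

In a combinatorial optimization problem with linear objective, the elements of a ground set carry costs, and one looks for a cheapest member of a family of feasible subsets. The inverse problem starts from a feasible subset and asks for the smallest change of the costs that makes it optimal. In the partial inverse problem only some elements are prescribed, and it suffices that one optimal solution for the new costs contains them. Heuberger [10] surveys both kinds of problems.

A partial inverse problem requires choosing a completion of the prescribed elements together with the new costs. For minimum cuts this makes the problem difficult: Gassner [8] proved strong NP-hardness when the change is measured in the unweighted $L_1$-norm. Her theorem concerns exact solutions and does not exclude an approximation scheme.

We strengthen it to a tight inapproximability result. Two maximum flow computations give a solution of cost at most twice the optimum, and $O(m)$ such computations give the ratio $2-1/m$ on digraphs with $m$ arcs (Theorem 3.3). Our main result is that, unless P = NP, no polynomial-time algorithm achieves a constant ratio below 2, or even the ratio $2-m^{-1/(\log\log m)^C}$ for a certain constant $C$ (Theorem 3.6). This holds for acyclic digraphs with unit capacities and a single prescribed arc.

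We also show that, unless P = NP, $p=1$ is the only value for which the unweighted $L_p$-norm admits a constant ratio. For $p>1$ the best ratio is $m^{1-1/p}$ up to an arbitrarily small change of the exponent (Theorem 4.1).

## 2 Minimum cuts and the partial inverse problem

Let $G=(V,E)$ be a digraph with $m$ arcs, source $s$, sink $t$ and nonnegative rational capacities $c$. A *cut* is a set $X\subseteq V$ with $s\in X$ and $t\notin X$. The arcs leaving $X$ are its *cut-arcs* and form the set $\delta^+(X)$. The arcs entering $X$ are its *backward arcs* and form the set $\delta^-(X)$. For a function $g$ on $E$ and $F\subseteq E$, put $g(F)=\sum_{e\in F}g(e)$. The capacity of $X$ is $c(\delta^+(X))$.

A *flow* is an $(s-t)$-flow of nonnegative value, and it respects $c$ unless other capacities are named. The value of a flow $f$ satisfies
$$|f|=f(\delta^+(X))-f(\delta^-(X))$$
for every cut $X$. By the theorem of Ford and Fulkerson [7], $X$ is a minimum cut if and only if some flow saturates $\delta^+(X)$ and vanishes on $\delta^-(X)$.

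An instance of the *partial inverse minimum cut problem* also specifies a set $J\subseteq E$. A cut $X$ *covers* $J$ if $J\subseteq\delta^+(X)$, and we assume that such a cut exists. A vector $\tilde c\ge0$ is *feasible* if some minimum cut with respect to $\tilde c$ covers $J$. The problem $\mathrm{PIMC}_p$ is to find a feasible $\tilde c$ minimizing the unweighted norm $\|c-\tilde c\|_p$. We denote the optimal value by $\mathrm{OPT}$. An algorithm has *ratio* $\rho$ if it always returns a feasible vector of cost at most $\rho\cdot\mathrm{OPT}$.

If the whole cut is prescribed, the $L_1$-problem is solvable in polynomial time, as shown by Zhang and Cai [15] and by Ahuja and Orlin [1]. For partial cuts, Lai and Orlin [11] proved strong NP-hardness under the weighted $L_\infty$-norm with one prescribed arc, and Orlin [12] proved it under the weighted $L_1$-norm. We quote these two reports as they are described in [8]. Yang [14] considered the unweighted $L_1$-norm with bounds on the new capacities. Gassner [8] found an error in that hardness proof and established strong NP-hardness of $\mathrm{PIMC}_1$ without bounds.

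Gassner's theorem is the closest earlier result. She reduces from the balanced minimum cut problem. For an input graph with $n$ vertices, the resulting optimum always lies within a factor $1+O(1/n)$ of a known number, so the reduction gives no constant gap. The recent work of Grüne et al. [9] treats partial inverse problems with NP-hard forward problems, and cites [8] and [11] for minimum cuts. We know of no earlier approximation algorithm or constant-factor hardness result for $\mathrm{PIMC}_1$.

Our reduction uses two known ideas. As in [8], certain cut-arcs serve only to impose a cost and do not help the flow. The passage from short lists of values to a single assignment is the standard argument for minimization versions of label cover; see Arora, Babai, Stern and Sweedyk [2] and Dinur and Safra [6].

## 3 The approximation threshold for the unweighted $L_1$-norm

For a cut $X$, let $\mu(X)$ be the largest value of a flow that vanishes on $\delta^-(X)$, and put
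$$\kappa(X)=c(\delta^+(X))-\mu(X).$$
The first lemma is the known solution of the inverse minimum cut problem [1, 15]. We include a short proof.

**Lemma 3.1.** *The least value of $\|c-\tilde c\|_1$ over all $\tilde c\ge0$ for which $X$ is a minimum cut equals $\kappa(X)$. An optimal $\tilde c$ can be found by one maximum flow computation. In particular, the optimal value of $\mathrm{PIMC}_1$ is the minimum of $\kappa(X)$ over all cuts covering $J$.*

*Proof.* Let $f$ attain $\mu(X)$. Put $\tilde c=f$ on $\delta^+(X)$ and $\tilde c=c$ elsewhere. Then $f$ certifies that $X$ is a minimum cut for $\tilde c$, and $\|c-\tilde c\|_1=\kappa(X)$.

Conversely, suppose that $X$ is a minimum cut for some $\tilde c\ge0$. Let $Z$ be a minimum cut of $G-\delta^-(X)$ with respect to $c$, and put $F=\delta^+(Z)\setminus\delta^-(X)$. Then $c(F)=\mu(X)$. With respect to $\tilde c$ there is a flow of value $\tilde c(\delta^+(X))$ that vanishes on $\delta^-(X)$, so $\tilde c(\delta^+(X))\le\tilde c(F)$. Hence
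$$\kappa(X)=c(\delta^+(X))-c(F)\le(c-\tilde c)(\delta^+(X))-(c-\tilde c)(F)\le\|c-\tilde c\|_1.$$
The last step holds because every arc occurs with coefficient $0$, $1$ or $-1$. □

**Lemma 3.2.** *Every cut $X$ and every flow $f$ satisfy*
$$\kappa(X)\le 2\bigl(c(\delta^+(X))-|f|\bigr)-(c-f)(\delta^+(X)).$$

*Proof.* Decompose $f$ into $(s-t)$-paths and cycles, and discard those that use an arc of $\delta^-(X)$. The value drops by at most $f(\delta^-(X))$. Therefore
$$\mu(X)\ge|f|-f(\delta^-(X))=2|f|-f(\delta^+(X)).$$
Substituting this into the definition of $\kappa(X)$ gives the claim. □

**Theorem 3.3.** *$\mathrm{PIMC}_1$ can be approximated with ratio $2$ by two maximum flow computations, and with ratio $2-1/m$ by $O(m)$ maximum flow computations.*

*Proof.* If some cut covers a set $F\subseteq E$, let $X_F$ be such a cut of least capacity. It is found by one maximum flow computation, after merging the tails of the arcs in $F$ with $s$ and their heads with $t$. The first algorithm applies Lemma 3.1 to $X_J$. The second also applies it to every $X_{J\cup\{e\}}$, $e\in E$, that exists, and returns the best solution found.

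Let $X^*$ cover $J$ with $\kappa(X^*)=\mathrm{OPT}$, and let $f^*$ attain $\mu(X^*)$. Then
$$\mathrm{OPT}=c(\delta^+(X^*))-|f^*|=(c-f^*)(\delta^+(X^*)).\tag{1}$$
For every $F\subseteq\delta^+(X^*)$, the cut $X_F$ exists and its capacity is at most that of $X^*$. Lemma 3.2 with the flow $f^*$ gives
$$\kappa(X_F)\le2\,\mathrm{OPT}-(c-f^*)(F).\tag{2}$$
Taking $F=J$ proves the first assertion, and also the second if $\mathrm{OPT}=0$. Otherwise (1) yields an arc $e\in\delta^+(X^*)$ with $c(e)-f^*(e)\ge\mathrm{OPT}/m$, and we take $F=J\cup\{e\}$ in (2). □

For the lower bound we first work with integer capacities. The next lemma converts them into unit capacities.

**Lemma 3.4.** *Suppose that $c$ is integral and equals $1$ on $J$. Replace each arc $e=(u,v)\notin J$ by $c(e)$ paths of length two from $u$ to $v$, with new middle vertices and unit capacities. This preserves acyclicity and the optimal value of $\mathrm{PIMC}_1$.*

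*Proof.* Acyclicity is clearly preserved. Let $X'$ be a cut of the new digraph and let $X=X'\cap V$. Then $X'$ covers $J$ if and only if $X$ does.

Every path replacing a cut-arc of $X$ contains a cut-arc of $X'$, and every path replacing a backward arc of $X$ contains a backward arc of $X'$. Thus the capacity of $X'$ is at least that of $X$, and $\mu(X')\le\mu(X)$. Both relations are equalities if each middle vertex lies on the same side as the first vertex of its path. The claim follows from Lemma 3.1. □

A *constraint system of arity $D$* consists of variables and constraints $1,\dots,n$. Constraint $i$ is given by a set $S_i$ of $D$ variables and an explicit list $A_i$ of the assignments to $S_i$ that satisfy it. The *value* of the system is the largest fraction of constraints satisfied by one assignment to all variables. We use the following result.

**Theorem 3.5** (Dinur, Harsha and Kindler [5, Theorem 5.1]). *There are a constant $b>0$ and a polynomial-time algorithm that maps a Boolean circuit of size $N$ to a constraint system of arity $D=O(\log\log N)$ with the following properties. If the circuit is satisfiable, the system has value $1$. Otherwise its value is at most $N^{-1/(\log\log N)^b}$.*

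In [5] this is stated for a verifier with logarithmic randomness. Each random string gives one constraint. The verifier is projective: an accepted tuple of answers is determined by one answer from an alphabet of polynomial size. Hence the lists $A_i$ can be written down in polynomial time. Constraints with fewer than $D$ variables are padded with new variables having one permitted value. We may assume that every list is nonempty and that every variable occurs in a constraint.

**Theorem 3.6.** *There is a constant $C$ such that, unless* P = NP, *no polynomial-time algorithm for $\mathrm{PIMC}_1$ has ratio*
$$2-m^{-1/(\log\log m)^C}$$
*for all sufficiently large $m$. In particular, it is* NP*-hard to achieve the ratio $2-\varepsilon$ for any fixed $\varepsilon>0$. Both statements hold for acyclic digraphs with unit capacities and $|J|=1$.*

*Proof.* Take a constraint system of arity $D$ with $n$ constraints and an integer $q\ge7$. Put
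$$h=qD,\qquad T=nh.$$
We construct an instance of $\mathrm{PIMC}_1$ with two properties:

- (A) If the system has value $1$, then $\mathrm{OPT}\le(1+2/q)T$.
- (B) If the system has value at most $q^{-2D-1}$, then $\mathrm{OPT}\ge(2-2/q)T$.

The proof has four parts: the construction, the two properties, and the choice of $q$.

**The construction.** Let $d(x)$ be the number of constraints containing the variable $x$. Then $\sum_xd(x)=Dn=T/q$. The digraph has the following vertices:

- four special vertices $s,t,y,z$;
- a vertex $u_i$ for every constraint $i$;
- a vertex $v_{i,\alpha}$ for every $i$ and every $\alpha\in A_i$;
- a vertex $r_{x,\sigma}$ whenever some listed assignment gives the variable $x$ the value $\sigma$.

The arcs and their capacities are as follows.

| Arcs | Capacity |
|---|---|
| $(y,z)$ | $1$ |
| $(s,z)$ and $(y,t)$ | $T$ |
| $(s,v_{i,\alpha})$ and $(v_{i,\alpha},u_i)$ | $T$ |
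| $(u_i,t)$ | $T\lvert A_i\rvert$ |
| $(z,u_i)$ and $(v_{i,\alpha},y)$ | $h$ |
| $(v_{i,\alpha},r_{x,\alpha(x)})$ for $x\in S_i$ | $T$ |
| $(r_{x,\sigma},z)$ | $d(x)$ |

Let $J=\{(y,z)\}$. The digraph is acyclic, since all arcs go forward in the order: $s$, the $v$-vertices, the $r$-vertices, $y$, $z$, the $u$-vertices, $t$.

Put $B=T\sum_i|A_i|$. The paths $(s,v_{i,\alpha},u_i,t)$ can carry a flow of value $B$. The idea is that a covering cut can increase this flow by $h$ for each constraint by selecting a satisfying assignment for it, but must pay for all values used in the selected assignments.

Let $X$ be any cut covering $J$, so that $y\in X$ and $z\notin X$. We compute its capacity. The arcs $(s,z)$, $(y,t)$ and $(y,z)$ contribute $2T+1$. The arcs $(z,u_i)$ and $(v_{i,\alpha},y)$ are never cut-arcs.

Divide the capacity of $(u_i,t)$ equally among the $|A_i|$ paths $(s,v_{i,\alpha},u_i,t)$. Each such path contains one or two cut-arcs, so these paths together contribute at least $B$. They contribute exactly $B$ if no $u_i$ lies in $X$.

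The remaining arcs are those in the last two rows of the table. Let $\pi(X)$ be their contribution. We have shown that
$$c(\delta^+(X))\ge B+2T+1+\pi(X),\tag{3}$$
with equality if $X$ contains no vertex $u_i$.

**The satisfiable case.** Let $\tau$ satisfy all constraints, and let $\alpha_i\in A_i$ be its restriction to $S_i$. Consider
$$X=\{s,y\}\cup\{v_{i,\alpha_i}\mid i=1,\dots,n\}\cup\{r_{x,\tau(x)}\mid x\text{ a variable}\}.$$
No arc from a $v$-vertex to an $r$-vertex leaves $X$. Hence $\pi(X)=\sum_xd(x)=T/q$, and equality holds in (3).

Send $T$ units along every path $(s,v_{i,\alpha},u_i,t)$. Then, for each $i$:

- decrease the flow on $(v_{i,\alpha_i},u_i)$ by $h$;
- send $h$ units along $(v_{i,\alpha_i},y,t)$;
- send $h$ units along $(s,z,u_i)$.

Flow conservation is preserved. The capacities are respected because $nh=T$, and the resulting flow has value $B+T$.

Every arc carrying flow either starts in $X$ or ends in one of the vertices $u_i$ or $t$, which lie outside $X$. So no backward arc carries flow, and $\mu(X)\ge B+T$. Since $1\le Dn=T/q$, we obtain
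$$\kappa(X)\le T+1+T/q\le(1+2/q)T.$$
This proves (A).

**The case of small value.** Suppose that the system has value at most $q^{-2D-1}$, and let $X$ be any cut covering $J$. Call constraint $i$ *active* if $v_{i,\alpha}\in X$ for some $\alpha\in A_i$. Let $k$ be the number of active constraints. We first show that
$$\mu(X)\le B+hk.\tag{4}$$

Let $f$ be a flow vanishing on $\delta^-(X)$, and put
$$\varphi_i=f(u_i,t)+\sum_{\alpha\in A_i}f(v_{i,\alpha},y).$$
All flow on $(y,t)$ reaches $y$ from the $v$-vertices, so $|f|\le\sum_i\varphi_i$.

If $i$ is not active, all arcs $(v_{i,\alpha},y)$ are backward arcs. Hence $\varphi_i=f(u_i,t)\le T|A_i|$.

If $i$ is active, conservation at $u_i$ and at the vertices $v_{i,\alpha}$ gives
$$\begin{aligned}
\varphi_i&=f(z,u_i)+\sum_{\alpha\in A_i}\bigl(f(v_{i,\alpha},u_i)+f(v_{i,\alpha},y)\bigr)\\
&\le f(z,u_i)+\sum_{\alpha\in A_i}f(s,v_{i,\alpha})\le h+T|A_i|.
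\end{aligned}$$
Summing over $i$ proves (4). Together with (3), it yields
$$\kappa(X)\ge2T+\pi(X)-hk.\tag{5}$$

If $\pi(X)\ge T$, then $\kappa(X)\ge2T$ because $hk\le T$. Assume therefore that $\pi(X)<T$. Then no arc from a $v$-vertex to an $r$-vertex is a cut-arc. Define the lists
$$L(x)=\{\sigma\mid r_{x,\sigma}\in X\}.$$
Every active constraint $i$ has an assignment $\alpha\in A_i$ with $\alpha(x)\in L(x)$ for all $x\in S_i$. Moreover,
$$\sum_{i=1}^n\sum_{x\in S_i}|L(x)|=\sum_xd(x)|L(x)|=\pi(X)<qDn.\tag{6}$$
Call constraint $i$ *light* if $\sum_{x\in S_i}|L(x)|\le q^2D$. By (6), fewer than $n/q$ constraints are not light.

Independently for every variable $x$, choose a uniformly random value from $L(x)$, or an arbitrary value if $L(x)$ is empty. For a light active constraint $i$, the inequality of arithmetic and geometric means gives $\prod_{x\in S_i}|L(x)|\le q^{2D}$. Such a constraint is therefore satisfied with probability at least $q^{-2D}$.

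The expected number of satisfied constraints is at most $q^{-2D-1}n$, so at most $n/q$ constraints are both light and active. Consequently $k\le2n/q$, and (5) gives $\kappa(X)\ge(2-2/q)T$. By Lemma 3.1, this proves (B).

**The choice of $q$.** Apply Theorem 3.5 to a circuit of sufficiently large size $N$, and choose an integer $q$ with
$$\log q=\Theta\!\left(\frac{\log N}{(\log\log N)^{b+2}}\right).$$
Since $D=O(\log\log N)$, we have $q^{-2D-1}\ge N^{-1/(\log\log N)^b}$ for large $N$. Thus (A) applies if the circuit is satisfiable, and (B) applies otherwise. As
$$(2-6/q)(1+2/q)<2-2/q,$$
an algorithm with ratio $2-6/q$ returns a solution of cost less than $(2-2/q)T$ exactly when the circuit is satisfiable.

All capacities are integers bounded by a polynomial in $N$. Lemma 3.4 therefore gives, in polynomial time, an acyclic instance with unit capacities, $|J|=1$ and the same optimum. Its number $m$ of arcs satisfies $q\le m\le N^{O(1)}$.

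Put $C=b+3$. The function $\log m/(\log\log m)^C$ is increasing for large $m$, so
$$\frac{\log m}{(\log\log m)^C}=O\!\left(\frac{\log N}{(\log\log N)^{b+3}}\right)=o(\log q).$$
Hence $2-m^{-1/(\log\log m)^C}\le2-6/q$ for large $N$, which proves the first statement. The second follows because $m^{-1/(\log\log m)^C}$ tends to $0$. □

Properties (A) and (B) do not depend on the origin of the constraint system. For a fixed $\varepsilon$ one may take $D=2$ and a constant $q$, so the PCP theorem [3] and parallel repetition [13] suffice in place of Theorem 3.5. The sliding scale conjecture of Bellare, Goldwasser, Lund and Russell [4] would provide systems of polynomial size, constant arity and soundness $N^{-\Omega(1)}$. Under that conjecture, the same proof gives NP-hardness of the ratio $2-m^{-\delta}$ for some constant $\delta>0$.

## 4 The unweighted $L_p$-norms with $p>1$

For $p>1$, a change becomes cheap when it is spread over many arcs. This effect determines the approximability. We use the convention $1/\infty=0$.

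**Theorem 4.1.** *Fix $1<p\le\infty$. Then $\mathrm{PIMC}_p$ can be approximated in polynomial time with ratio $2m^{1-1/p}$. For every fixed $\delta$ with $0<\delta<1-1/p$, it is* NP*-hard to achieve the ratio $m^{1-1/p-\delta}$, even if $|J|=1$.*

*Proof.* Let $\tilde c$ be the output of the first algorithm of Theorem 3.3. For every feasible $c'$, Hölder's inequality gives
$$\|c-\tilde c\|_p\le\|c-\tilde c\|_1\le2\|c-c'\|_1\le2m^{1-1/p}\|c-c'\|_p.$$
This proves the upper bound. For the lower bound we reduce from satisfiability.

**The construction.** Take a formula in conjunctive normal form with $n\ge1$ variables and $k\ge1$ nonempty clauses. Introduce vertices $s,t,y,z$, a vertex $u_j$ for each clause $j$, a vertex $v_x$ for each variable $x$, and a vertex $\ell$ for each of the $2n$ literals. The *ordinary arcs* have capacities
$$c(s,z)=k,\quad c(z,u_j)=1,\quad c(v_x,y)=1,\quad c(y,t)=n,\quad c(y,z)=0.$$
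Let $J=\{(y,z)\}$.

A *link* from one vertex to another consists of $K$ paths of length two, with new middle vertices and with capacity $0$ on all their arcs. For each literal $\ell$ of a variable $x$, add links from $s$ to $\ell$, from $\ell$ to $v_x$ and from $\ell$ to $t$. Add a link from $u_j$ to $\ell$ whenever clause $j$ contains $\ell$.

Let $\Lambda$ be the number of links, and put $K=\Lambda^{\lceil6/\delta\rceil}$. Since $\Lambda\ge6n+k\ge n+k+3$, we have $K\le m\le3K\Lambda$.

**The satisfiable case.** Fix a satisfying assignment. Let $X$ consist of $s$, $y$, all vertices $v_x$, all false literals, and the middle vertices of all links starting at one of these vertices.

For each clause $j$, choose a true literal $\ell$ in it and send one unit along $(s,z,u_j,\ell,t)$. For each variable $x$, let $\ell$ be its false literal and send one unit along $(s,\ell,v_x,y,t)$. Spread the flow of each link evenly over its $K$ paths. Let $\tilde c$ equal this flow on the links and equal $c$ on the ordinary arcs.

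The flow saturates every arc with respect to $\tilde c$ and uses no backward arc of $X$. So $X$ is a minimum cut for $\tilde c$, and it covers $J$. At most $2K\Lambda$ capacities change, each by at most $\Lambda/K$. Therefore
$$\mathrm{OPT}\le2\Lambda^2K^{1/p-1}.\tag{7}$$

**The unsatisfiable case.** Let $\tilde c$ be feasible, and let $X$ be a minimum cut for $\tilde c$ covering $J$. Let $f$ be a flow for $\tilde c$ that saturates $\delta^+(X)$ and vanishes on $\delta^-(X)$.

Suppose that $f$ is positive on all arcs $(z,u_j)$ and $(v_x,y)$. No flow enters $X$, and $z\notin X$. Following the flow forward from $(z,u_j)$ thus leads to a literal of clause $j$ outside $X$. Similarly, since $y\in X$, following the flow backward from $(v_x,y)$ leads to a literal of $x$ inside $X$. Make one such literal false for each variable. Then all literals outside $X$ are true and the formula is satisfied, a contradiction.

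Hence $f$ vanishes on one of these arcs. If $f(z,u_j)=0$, then
$$\tilde c(s,z)=f(s,z)\le\sum_{j'\ne j}\tilde c(z,u_{j'}).$$
The original capacities violate this inequality by $1$, so one of the $k$ arcs involved changes by at least $1/k$. If $f(v_x,y)=0$, then $\tilde c(y,t)\le\sum_{x'\ne x}\tilde c(v_{x'},y)$, and one of these $n$ arcs changes by at least $1/n$. In both cases $\|c-\tilde c\|_\infty\ge1/\Lambda$.

On a satisfiable formula, by contrast, (7) shows that an algorithm with ratio $m^{1-1/p-\delta}$ returns a vector $\tilde c$ with
$$\|c-\tilde c\|_\infty\le\|c-\tilde c\|_p\le(3K\Lambda)^{1-1/p}K^{-\delta}\cdot2\Lambda^2K^{1/p-1}\le6\Lambda^{-3}<1/\Lambda.$$
Such an algorithm would decide satisfiability. □
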